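# Loopy Belief Propagation with weak random-sign couplings forgets its initial messages up to the spin-glass threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel Loopy Belief Propagation for binary variables with pairwise couplings that are individually small and have independent random signs. The graph, the magnitudes of the couplings and the local evidence are otherwise arbitrary. We show that if $\max_i\sum_j J_{ij}^2$ is bounded away from 1 from below, then with high probability all initial messages, including those chosen with knowledge of the couplings, lead to the same beliefs up to a small mean-square error. The constant 1 is optimal. On random regular graphs of large fixed degree without local evidence, we obtain exact convergence to a unique fixed point.

## 1 Introduction

The output of Loopy Belief Propagation (LBP) can depend on the messages from which it starts. Mooij and Kappen [1] showed that this does not happen for binary pairwise models if

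$$\max_l\max_{k\in N_l}\sum_{i\in N_l\setminus k}\tanh|J_{il}|<1, \tag{1}$$

or, more generally, if an associated nonnegative matrix has spectral radius below 1. Here $N_l$ is the set of neighbours of $l$. Their experiments indicate that the spectral condition is sharp when the couplings have a common sign, and conservative when the signs are mixed.

This gap grows with the degree $d$. Condition (1) allows couplings of size $1/d$. For random signs, stability calculations place the breakdown of LBP at the spin-glass transition, where the couplings have size $1/\sqrt d$ [2, 3]. Such calculations concern typical perturbations. They do not exclude other fixed points or cycles, reached from initial messages that are correlated with the couplings.

In this work we show that, for weak couplings with random signs, the terms in (1) can be replaced by their squares. The result covers every graph, every choice of local evidence made independently of the signs, and all initial messages simultaneously.

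There are two restrictions. Each coupling must be below a small constant, so the result improves on (1) at large degree, although the degree may stay bounded as the graph grows. Also, beliefs agree in mean square rather than exactly. Section 5.2 shows that the second restriction is unavoidable on general graphs.

## 2 Background

### 2.1 Binary models with random signs

We consider the distribution on $\{-1,+1\}^N$ given by

$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$

The matrix $J$ is symmetric with zero diagonal. The evidence $\theta$ and the magnitudes $|J_{ij}|$ are deterministic, and the signs of the $J_{ij}$, $i<j$, are independent and uniform. We write $S_{ij}:=J_{ij}^2$. Unmarked vector norms are Euclidean. Scalar functions, and the product $\circ$, act on vectors coordinatewise.

Suppose that the row sums of $S$ are at most $\Gamma$. If $\|u\|\le1$ and $\|u'\|_\infty\le1$, then $u\cdot Ju'$ is sub-Gaussian with variance parameter at most $2\Gamma$. A union bound over a net of the ball and the vertices of the cube shows that, with probability at least $1-e^{-N}$,

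$$\|Ju\|\le C\sqrt N\,\|u\|_\infty\quad\text{and}\quad\|Ju\|_1\le C\sqrt N\,\|u\|\qquad\text{for all }u. \tag{2}$$

The two bounds are dual to each other, and the best constant in them has bounded expectation. The same statements hold for Gaussian couplings with variances $S_{ij}$.

### 2.2 Loopy Belief Propagation

In the parameterization of [1], the parallel update is

$$\tanh\nu^{j\to i}(t+1)=\tanh J_{ij}\,\tanh x^{j\to i}(t),\qquad x^{j\to i}:=h_j-\nu^{i\to j},$$

where $h_i:=\theta_i+\sum_j\nu^{j\to i}$. The belief at $i$ has mean $m_i:=\tanh h_i$. We put $b_i:=1-m_i^2$.

Assume that $|J_{ij}|\le\eta$, with $\eta$ small. After one update, $|\nu^{j\to i}|\le|J_{ij}|$. Hence $\nu^{i\to j}(t)=J_{ij}m_i(t-1)+O(J_{ij}^2)$ for $t\ge2$, and one more Taylor expansion gives

$$h(t+1)=\theta+Jm(t)-(Sb(t))\circ m(t-1)+O(\eta) \tag{3}$$

in each coordinate.

## 3 A condition on the squares of the couplings

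**Theorem 3.1** *For every $\kappa\in(0,1)$ and $\varepsilon>0$ there are positive constants $\eta,c,C,T$ with the following property. Suppose that*

$$\max_{i,j}|J_{ij}|\le\eta\qquad\text{and}\qquad\max_i\sum_jJ_{ij}^2\le\kappa, \tag{4}$$

*and fix any $\theta$. With probability at least $1-Ce^{-cN}$, the following hold for all initial messages and for every LBP fixed point, with means $m^*$:*

1. *The sequences $\nu(2t)$ and $\nu(2t+1)$ converge.*
2. *$\|m(t)-m^*\|^2\le\varepsilon N$ for all but at most $T$ values of $t$.*

The proof has two parts. An energy estimate shows that LBP spends almost all its time near solutions of period at most two. A rigidity theorem shows that all such solutions nearly coincide.

### 3.1 Approximate solutions

For $h,h'\in\mathbb R^N$, with associated vectors $m,m',b'$, define

$$R(h,h'):=h-\theta-Jm'+(Sb')\circ m.$$

The equations $R(h,h)=0$ are the TAP equations [4]. On the event (2),

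$$\|R(h,h')-R(\hat h,\hat h')\|_1\le C\big(\|h-\hat h\|_1+\sqrt N\|m'-\hat m'\|\big). \tag{5}$$

Let $\pi$ be a permutation of $\{1,2\}$. We call $(h^1,h^2)$ a *$\delta$-solution of type $\pi$* if

$$\sum_{a=1,2}\|R(h^a,h^{\pi a})\|_1\le\delta N.$$

The identity describes two approximate fixed points. The transposition describes an approximate cycle of length two.

**Theorem 3.2** *For every $\kappa\in(0,1)$, $\Gamma\ge1$ and $\varepsilon>0$ there are $\delta,\eta,c,C>0$ with the following property. Suppose that $\max|J_{ij}|\le\eta$ and that*

$$\sum_jS_{ij}v_j\le\kappa v_i\quad\text{for all }i\text{ and some }v\in[1,\Gamma]^N. \tag{6}$$

*Fix any $\theta$. With probability at least $1-Ce^{-cN}$, every $\delta$-solution of either type satisfies $\|m^1-m^2\|^2\le\varepsilon N$.*

We prove this in Section 4. By (3), it implies that for small $\eta$ any two LBP fixed points nearly agree under (6), which is weaker than (4) and is a quantitative form of $\rho(S)<1$.

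### 3.2 An energy estimate

**Lemma 3.1** *Assume (2) and (4), with $\eta$ small in terms of $\kappa$. Put*

$$\Delta_t:=\|m(t)-m(t-2)\|^2,\qquad E_t:=\|\nu(t)-\nu(t-2)\|^2.$$

*For all initial messages, $\sum_{t\ge4}(\Delta_t+E_t)\le C(\kappa)N$.*

**Proof.** Write $\mathrm{lc}:=\log\cosh$ and $f_{ij}(y):=\operatorname{artanh}(\tanh J_{ij}\tanh y)$. The function

$$A_{ij}(x,y):=\log(\cosh x\cosh y+\tanh J_{ij}\sinh x\sinh y)$$

is symmetric and equals $\mathrm{lc}(x+f_{ij}(y))+\mathrm{lc}\,y-\mathrm{lc}\,f_{ij}(y)$. Summing over directed edges, define

$$\Psi_t:=\sum_{i\to j}A_{ij}\big(x^{i\to j}(t),x^{j\to i}(t-1)\big)-\sum_i(|N_i|-1)\big[\mathrm{lc}\,h_i(t)+\mathrm{lc}\,h_i(t-1)\big].$$

Let $e_t:=\nu(t)-\nu(t-2)$ and $\bar h:=h(t-2)$. The two properties of $A_{ij}$ give

$$\Psi_t-\Psi_{t-1}=\sum_i\Big[\mathrm{lc}\,h_i(t)-\mathrm{lc}\,\bar h_i-\sum_{j\in N_i}\big(\mathrm{lc}(\bar h_i+e_t^{j\to i})-\mathrm{lc}\,\bar h_i\big)\Big].$$

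The terms linear in $e_t$ cancel, since $h_i(t)-\bar h_i=\sum_je_t^{j\to i}$. As $0\le\mathrm{lc}''\le1$, we obtain

$$\Psi_t-\Psi_{t-1}\ge\tfrac12(\Delta_t-E_t). \tag{7}$$

Expanding $A_{ij}$ in the messages also gives, for $t\ge3$,

$$\Psi_t=\sum_i\big[\mathrm{lc}\,h_i(t)+\mathrm{lc}\,h_i(t-1)-m_i(t-1)(h_i(t-1)-\theta_i)\big]+O(N).$$

For $t\ge2$ we have $h(t)-\theta=Jm(t-1)+O(1)$ coordinatewise, so $\|h(t)-\theta\|_1\le CN$ by (2). Thus $|\Psi_t-2\sum_i\mathrm{lc}\,\theta_i|\le CN$ for $t\ge3$.

The function $\tanh(h-\nu)$ is $e^{2|\nu|}$-Lipschitz in $\tanh h$ and 1-Lipschitz in $\nu$. For $t\ge3$, therefore,

$$|e_{t+1}^{i\to j}|\le(1+C\eta)|J_{ij}|\big(|m_i(t)-m_i(t-2)|+|e_t^{j\to i}|\big).$$

Using $(p+q)^2\le(1+\eta)p^2+(1+1/\eta)q^2$, we get

$$E_{t+1}\le(\kappa+C\eta)\Delta_t+C\eta E_t.$$

Sum this inequality and (7) over $t$. Since $E_4\le4N$ and $\kappa<1$, the lemma follows. □

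### 3.3 Application to LBP

**Proof of Theorem 3.1.** Since $E_t\to0$, the limit points of $\nu(2t)$ form a connected set of fixed points of the twice-iterated update. These correspond to LBP fixed points on the bipartite double cover. Every finite Ising model with real couplings and fields has only finitely many LBP fixed points [5, Theorem A]. This proves part 1.

Let $\delta$ be given by Theorem 3.2 for accuracy $\varepsilon$, with $\Gamma=1$. Let $\delta'$ be given by it for a smaller accuracy $\varepsilon'$. We may take both $\delta'$ and $\sqrt{\varepsilon'}$ much smaller than $\delta$. By (2) and (3), for $t\ge5$ the pair $(h(t),h(t-1))$ is an approximate solution of transposition type, with error at most

$$C\Big(\eta+\sqrt{(\Delta_t+\Delta_{t-1})/N}\Big).$$

For small $\eta$, Lemma 3.1 makes this at most $\delta'$ for all but boundedly many $t$. At those times $\|m(t)-m(t-1)\|^2\le\varepsilon'N$, so (5) gives $\|R(h(t),h(t))\|_1\le\delta N/2$. By (3), the field $h^*$ of a fixed point satisfies the same bound. Hence $(h(t),h^*)$ is a $\delta$-solution of identity type, which proves part 2. □

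**Corollary 3.1** *For every $\kappa\in(0,1)$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$. Take a uniformly random $d$-regular graph with couplings $\pm\sqrt{\kappa/d}$ and $\theta=0$. With probability tending to 1 as $N\to\infty$, LBP converges to the uniform messages irrespective of the initial messages.*

**Proof.** With probability tending to 1, the nontrivial eigenvalues of the adjacency matrix [6] and all eigenvalues of its random signing [7] have modulus at most $2\sqrt{d-1}+o(1)$. Thus $\|J\|\le2\sqrt\kappa$, and the nontrivial eigenvalues of $S$ are $O(d^{-1/2})$.

Apply Theorem 3.1 with $m^*=0$. The limits $m,m'$ of the even and odd iterates have squared norms at most $\varepsilon N$. Since $|f_{ij}(y)|\le|J_{ij}||\tanh y|$, the two limiting messages linking $m_i$ and $m'_j$ are at most $2|J_{ij}|(|m_i|+|m'_j|)$ in modulus. The expansion leading to (3) then gives

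$$h_i=\sum_j\Big[J_{ij}m'_j-S_{ij}(1-m_j'^2)m_i+O\big(|J_{ij}|^3(|m_i|+|m'_j|)\big)\Big],$$

and likewise for $h'$. Put $Q:=\|m\|^2+\|m'\|^2$. Because $m_ih_i\ge m_i^2$,

$$Q\le2m\cdot Jm'-\kappa Q+2\sum_{i,j}S_{ij}m_i^2m_j'^2+O(d^{-1/2})Q\le\big(2\sqrt\kappa-\kappa+\varepsilon+O(d^{-1/2})\big)Q.$$

For $\varepsilon=(1-\sqrt\kappa)^2/2$ and large $d$, this forces $Q=0$. The limiting messages then vanish as well. □

## 4 Rigidity of approximate solutions

We now prove Theorem 3.2. Suppose that, at each site, the pair $(h^1_i-\theta_i,h^2_i-\theta_i)$ were Gaussian with the covariance predicted by the cavity method. Then (6) would contract the mean-square difference between $m^1$ and $m^2$. We show that any departure from this Gaussian law costs more entropy than it can gain from the symmetry of $J$.

### 4.1 A one-dimensional inequality

For $r>0$ define

$$W(r):=\frac{(r-1)^2}{r-1-\log r},\qquad\omega(r):=W(r)-r=\frac{1-r+r\log r}{r-1-\log r},$$

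with $\omega(1)=1$ and $\omega(0)=0$ by continuity. Direct calculation gives

$$\omega(r)\,\omega(1/r)=1,\qquad\frac1{W(r)}=\int_0^\infty\frac{dt}{(1+t)^2(r+t)}.$$

Thus $W$ is a harmonic mean of affine functions, and so it is concave. Hence $\omega$ is concave and nonnegative, which makes it nondecreasing, with $\omega(r)\ge\min(r,1)$. Being analytic and not affine, it is strictly concave.

Consequently $\kappa\,\omega(r/\kappa)/\omega(r)<1$ for every $r>0$. This ratio tends to $\kappa$ at $0$ and at $\infty$. There is therefore $\kappa'<1$ such that

$$\kappa\,\omega(r/\kappa)\le\kappa'\omega(r)\qquad\text{for all }r. \tag{8}$$

**Lemma 4.1** *Let $x$ be a real random variable and $V$ an auxiliary random variable. Let $f=f(x,V)$ be smooth in $x$, with $0\le f'\le1$. Let $\mathcal D$ be the mean relative entropy of the law of $x$ given $V$ with respect to $\mathcal N(0,1)$. If $\mathcal D$ and $\mathbb Ef^2$ are finite, then*

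$$\big(\mathbb E[xf-f']\big)^2\le2\,W(\mathbb Ef^2)\,\mathcal D.$$

**Proof.** By Cauchy–Schwarz and the concavity of $W$, it suffices to treat constant $V$. Write $X:=\mathbb E[xf-f']$ and $r:=\mathbb Ef^2$. Centring $x$ and $f$ subtracts $\mathbb Ex\,\mathbb Ef$ from $X$, $(\mathbb Ex)^2$ from $2\mathcal D$, and $(\mathbb Ef)^2$ from $r$. Since $\omega$ is nondecreasing, Cauchy–Schwarz again reduces us to the centred case. If $r=0$, then $X=0$. We assume $r>0$ and prove that, for all real $\lambda$,

$$2\lambda X-\lambda^2r-2\mathcal D\le\lambda^2\omega(r). \tag{9}$$

Taking $\lambda=X/W(r)$ then gives the lemma.

Put $\psi:=x-f$. Both $f$ and $\psi$ are nondecreasing and centred, so $\mathbb Ef\psi\ge0$. For $0<z\le1$, let $\mathcal T:=\sqrt z\,(\psi+e^{-\lambda}f)$. The AM–GM inequality gives $\mathcal T'\ge\sqrt z\,e^{-\lambda f'}$. The relative entropy of $\mathcal T(x)$ with respect to $\mathcal N(0,1)$ is nonnegative, which means that

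$$2\mathcal D\ge2\,\mathbb E\log\mathcal T'+\mathbb Ex^2-\mathbb E\mathcal T^2.$$

The left side of (9) is therefore at most

$$-\log z+\big(ze^{-2\lambda}-(1-\lambda)^2\big)r+2\big(ze^{-\lambda}-1+\lambda\big)\mathbb Ef\psi-(1-z)\,\mathbb E\psi^2. \tag{10}$$

Let $\lambda_r<1$ be the unique solution of $e^\lambda/(1-\lambda)=r$.

*Case $\lambda\le\lambda_r$.* Take $z=e^{2\lambda}/r$. Then $z\le(1-\lambda)e^\lambda\le1$, so the last two terms of (10) are nonpositive. The first two sum to

$$2\lambda(r-1)-(r-1-\log r)-\lambda^2r\le\lambda^2\omega(r).$$

*Case $\lambda\ge\lambda_r$.* Use $(\mathbb Ef\psi)^2\le r\,\mathbb E\psi^2$, maximize (10) over $\mathbb E\psi^2$, and write $z=1/(1+\xi)$. This gives the bound

$$\Theta(\lambda):=\inf_{\xi>0}\Big[\log(1+\xi)+\frac{w^2}{\xi}\Big],\qquad w:=\sqrt r\,(e^{-\lambda}-1+\lambda).$$

The ratio $\Theta/\lambda^2$ extends continuously to $\lambda=0$, with value $\sqrt r$. At $\lambda=\lambda_r\ne0$, the choice of $z$ from the first case makes the coefficient of $\mathbb Ef\psi$ vanish. Hence $\Theta/\lambda^2\le\omega(r)$ at $\lambda_r$. This also holds when $\lambda_r=0$, since then $r=1$. It remains to show that $\Theta/\lambda^2$ is nonincreasing on $[\lambda_r,\infty)$.

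Substituting $\xi=w\xi'$ shows that $\Theta/w$ is nonincreasing in $w$. For $\lambda>0$, $w$ increases and $w/\lambda^2$ decreases, which settles this range.

For $\lambda=-y<0$, the minimizer satisfies $w^2=\xi^2/(1+\xi)$, and $\Theta=\log(1+\xi)+\xi/(1+\xi)$. The required inequality $y\,d\Theta/dy\ge2\Theta$ becomes

$$\frac{y(e^y-1)}{e^y-1-y}\ge1+\frac{(1+\xi)\log(1+\xi)}{\xi}.$$

The right side increases with $\xi$. The assumption $\lambda\ge\lambda_r$ says that $r\le e^{-y}/(1+y)$, which gives $1+\xi\le e^y/(1+y)$. At this endpoint the inequality reads $\log(1+y)\ge1-e^{-y}$, which follows by differentiation. □

### 4.2 A determinant bound

In this subsection the $J_{ij}$ are independent centred Gaussians, with variances $S_{ij}\le\eta^2$ satisfying (6). Let $\Pi$ be the $2\times2$ matrix of $\pi$. For $b=(b^1,b^2)\in[0,1]^{2N}$, put $D:=\operatorname{diag}(b)$ and

$$A(b):=E-(J\otimes\Pi)D,\qquad E:=I+\operatorname{diag}\big(b^a\circ Sb^{\pi a}\big)_{a=1,2}.$$

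This is the derivative of $(R(h^a,h^{\pi a}))_{a=1,2}$ when the vectors $Sb^a$ are held fixed.

**Lemma 4.2** *There is $C=C(\kappa,\Gamma)$ such that, for each $\tau>0$, with probability tending to 1 as $\eta\to0$ and $N\to\infty$,*

$$\tfrac12\log\det\big(A(b)^TA(b)+\tau^2I\big)\le\tfrac12\sum_ab^a\cdot Sb^{\pi a}+C\tau^2N\qquad\text{for all }b.$$

**Proof.** The left side is $\sqrt N/\tau$-Lipschitz in the Frobenius norm of $A$. Averaging (2) over sign vectors gives $\|J\|_F^2\le CN$. It thus suffices to consider strictly positive $b$ in a fine grid with $e^{O_\tau(N)}$ points. For each such $b$, Gaussian concentration bounds the probability of a deviation $\tau^2N$ from the mean by $\exp(-c_\tau N/\eta^2)$. We therefore only need to bound the mean.

We use the operator model of [8]. Take a Hilbert space with an orthonormal basis indexed by the paths $(i_0,\dots,i_k)$, $k\ge0$. Diagonal matrices act through the last vertex of a path, and

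$$\ell(i_0,\dots,i_k):=\sum_j\sqrt{S_{i_kj}}\,(i_0,\dots,i_k,j).$$

Thus $\ell^*\operatorname{diag}(u)\,\ell=\operatorname{diag}(Su)$. Tensor with $\mathbb R^2$, and let $\operatorname{Tr}$ sum the diagonal entries over paths of length zero. Since $S$ is symmetric, this is a trace on the algebra generated by $\ell+\ell^*$, $\Pi$ and the diagonal matrices.

Let $\mathcal A$ be $A$ with $J$ replaced by $\ell+\ell^*$. In Wick's formula for $\mathbb E\operatorname{tr}(A^TA)^k$, the terms whose index graph is a tree sum to $\operatorname{Tr}(\mathcal A^*\mathcal A)^k$. Every other term is $O(\eta^2N)$: bound the edges outside a spanning tree by $\eta^2$, and sum over the tree. As $\|\mathcal A\|\le C$, the method of moments shows that the mean in question is

$$\tfrac12\operatorname{Tr}\log(\mathcal A^*\mathcal A+\tau^2)+o(N).$$

Put $L:=D^{1/2}(\ell\otimes\Pi)D^{1/2}$. Then $L^*L=E-I$, and (6) gives

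$$\|L^k\|^2\le\|S^k\mathbf 1\|_\infty\le\Gamma\kappa^k.$$

Hence the operators $P_u:=(I-uL^*)(I-uL)$, $0\le u\le1$, have uniformly bounded inverses. We have $D^{1/2}\mathcal AD^{-1/2}=P_1$, and so

$$\mathcal A^{-1}=E^{-1}+E^{-1}\big((\ell+\ell^*)\otimes\Pi\big)D^{1/2}P_1^{-1}D^{1/2}$$

is also uniformly bounded. Multiplicativity of the Fuglede–Kadison determinant now gives

$$\tfrac12\operatorname{Tr}\log(\mathcal A^*\mathcal A+\tau^2)\le\operatorname{Tr}\log P_1+C\tau^2N.$$

Since $L^*$ annihilates paths of length zero, $\operatorname{Tr}(P_u^{-1}D')=\operatorname{Tr}D'$ for every diagonal $D'$. Also $u\,dP_u/du=P_u-I+u^2L^*L$. Therefore

$$\frac{d}{du}\operatorname{Tr}\log P_u=u\operatorname{Tr}L^*L=u\sum_ab^a\cdot Sb^{\pi a}.$$

Integrating from 0 to 1 completes the proof. □

### 4.3 Reduction to Gaussian couplings

Let $\mathcal H_K$ be the set of pairs with $\|h^a-\theta\|_\infty\le K$ for $a=1,2$ and $\|m^1-m^2\|^2\ge\varepsilon N/2$.

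**Lemma 4.3** *Given $\kappa,\Gamma,\varepsilon$, there is $\delta>0$ with the following property. For each $K$, if $\eta$ is small enough and $N$ is large enough, then for Gaussian couplings as in Section 4.2, the probability that $\mathcal H_K$ contains a $\delta$-solution of a given type is at most $1/2$.*

**Proof of Theorem 3.2, given Lemma 4.3.** Small $N$ is covered by the constant $C$. Put $\chi(x):=\sqrt{1+x^2}-1$. If $\mathcal H_K$ is nonempty, define

$$\Xi(J):=\min_{\mathcal H_K}\sum_{a,i}\chi\big(R_i(h^a,h^{\pi a})\big),$$

keeping $S$ fixed as $J$ varies. For Gaussian couplings, Lemma 4.3 and convexity give $\mathbb E\,\Xi\ge\chi(\delta/2)N$.

Replace $\mathcal H_K$ by a fine $\ell_\infty$-net, and replace the minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$ with $\beta$ large. By (2) and (5), and because the net has $e^{O(N)}$ points, this changes $\mathbb E\,\Xi$ by an arbitrarily small multiple of $N$, for either law of $J$. The smoothed function has third derivative $O_\beta(1)$ in each $J_{ij}$. Lindeberg replacement [9] of the Gaussians by random signs therefore changes its mean by

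$$O_\beta\Big(\sum_{i,j}S_{ij}^{3/2}\Big)=O_\beta(\eta N).$$

Flipping one sign changes $\Xi$ by at most $8|J_{ij}|$. The bounded differences inequality gives $\Xi\ge\chi(\delta/2)N/4$ with probability at least $1-e^{-cN}$. Since $\chi(x)\le|x|$, the set $\mathcal H_K$ then contains no $\delta_1$-solution, where $\delta_1:=\chi(\delta/2)/5$ does not depend on $K$.

Finally, consider an arbitrary $\delta_2$-solution, and clip $h^a-\theta$ to $[-K,K]$ with $K=1/\delta_2$. By (2), $h^a-\theta$ is the sum of a residual and a vector of squared norm $O(N)$. Clipping thus moves it by $O(\delta_2N)$ in $\ell_1$. By (5), the clipped pair is a $C\sqrt{\delta_2}$-solution. For small $\delta_2$ it must lie outside $\mathcal H_K$, so the original pair satisfies $\|m^1-m^2\|^2\le\varepsilon N$. □

The rest of this section proves Lemma 4.3.

### 4.4 An entropy inequality

Suppose that the lemma fails. For every $\delta$ there is then a $K$ and a sequence of models, with $\eta\to0$ and $N\to\infty$, in which the probability exceeds $1/2$. We use two further parameters, $\sigma$ and $\tau$. The notation $o(N)$ refers to taking, in this order, the limit along the sequence, then $\delta\to0$, then $\sigma\to0$, and finally $\tau\to0$. The value of $K$ will matter only in the first limit.

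Condition $J$ on the existence of a $\delta$-solution in $\mathcal H_K$, on (2), and on the event of Lemma 4.2. The conditioning event has probability at least $1/4$. Choose such a solution $h$ measurably, and write $R_i\in\mathbb R^2$ for its residuals at site $i$.

**Smoothing.** Given $J$, let $w$ be centred Gaussian with covariance $\sigma^2(A^TA+\tau^2I)^{-1}$, where $A=A(b)$ is evaluated at $h$. Let $\zeta$ be an independent vector of $2N$ uniform signs. Define the following two-dimensional vectors and matrices:

$$Y_i:=h_i+w_i,\qquad g_i:=\Pi(Y_i-\theta_i\mathbf 1),\qquad\phi_i:=\tanh Y_i+\sigma^2\zeta_i,$$

$$B_i:=\frac{\partial\phi_i}{\partial g_i}=\operatorname{diag}(1-\tanh^2Y_i)\,\Pi,\qquad y_i:=g_i+\sum_jS_{ij}B_j\phi_i.$$

The residual of the smoothed solution is $\hat R_i:=y_i-\sum_jJ_{ij}\phi_j$. We claim that

$$\mathbb E\sum_i\|\Pi\hat R_i-R_i-(Aw)_i\|^2\le C_\tau(\sigma^4+\sigma^2\eta^2)N. \tag{11}$$

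Indeed, $\operatorname{Cov}(w\mid J)\le\sigma^2\tau^{-2}I$. Given $J$, the vector $\phi-\tanh h-b\circ w$ therefore has mean $O_\tau(\sigma^2)$ in each coordinate. By the Gaussian Poincaré inequality, its covariance is at most $C_\tau\sigma^4I$. By (2) and $\|J\|_F^2\le CN$, this vector and its image under $J$ have expected squared norm $O_\tau(\sigma^4N)$. The change in $(Sb^a)_i$ has mean $O_\tau(\sigma^2)$ and variance $O_\tau(\sigma^2\sum_jS_{ij}^2)$. These are all the error terms, so (11) follows.

Call $i$ *exceptional* if $\|R_i\|>\sigma^2$. There are at most $\delta N/\sigma^2$ exceptional sites. Put $\sigma_i:=\lceil\|R_i\|\rceil$ at these sites and $\sigma_i:=\sigma$ elsewhere. The exceptional values are integers with sum $o(N)$, so the vector $(\sigma_i)$ has entropy $o(N)$. Also, both $\sum_i\log(\sigma_i/\sigma)$ and $\sum_i\|R_i\|^2/\sigma_i^2$ are $o(N)$.

Let $\gamma$ be the density of $\bigotimes_i\mathcal N(0,\sigma_i^2I_2)$, and write $H$ for differential entropy and $H_\sigma$ for the entropy of $\mathcal N(0,\sigma^2I_{2N})$. From (11) and $\mathbb E\|Aw\|^2\le2N\sigma^2$, we get

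$$\mathbb E\log\gamma(\hat R)\ge-H_\sigma-o(N). \tag{12}$$

Lemma 4.2 gives

$$H(Y\mid J)\ge H_\sigma-\tfrac12\,\mathbb E\sum_{i,j}S_{ij}\operatorname{tr}(B_iB_j)-o(N). \tag{13}$$

**Pinning.** We next make pairs of sites nearly independent, following [10]. Round $Y_i$ to a grid of mesh $\eta$. The result $\bar Y_i$ has entropy $O(\log(1/\eta))$. Reveal $(\sigma_i)$, and reveal each $\bar Y_i$ independently with probability $p$. Call the revealed information $\mathcal C$.

The derivative in $p$ of the conditional entropy of $\bar Y_i$ is at most $-\sum_jI(\bar Y_i;\bar Y_j\mid\mathcal C)$. Some $p\le\eta$ therefore satisfies

$$\sum_{i,j}I(\bar Y_i;\bar Y_j\mid\mathcal C)=O\big(N\eta^{-1}\log(1/\eta)\big).$$

Fix this $p$. Given the set of revealed sites, $\mathcal C$ has entropy $o(N)$. Write $\langle\cdot\rangle$ for expectation given $\mathcal C$.

Let $S'$ be $S$ or $S^2$. It has entries $O(\eta^2)$ and bounded row sums. The Pinsker and Hölder inequalities give

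$$\mathbb E\sum_{i,j}S'_{ij}\,\big|\langle p_ip'_j\rangle-\langle p_i\rangle\langle p'_j\rangle\big|=o(N) \tag{14}$$

already in the first limit. Here $p_i,p'_i$ may be any $\mathcal C$-dependent functions of $(g_i,\zeta_i)$ which, together with their gradients in $g_i$, are bounded by $C_\sigma(1+\|g_i\|+\langle\|g_i\|\rangle)^2$. We have used that $g_i$ has bounded moments of all orders, and that rounding contributes $O(\eta N)$.

**Comparison of entropies.** Define

$$q_i:=\langle\phi_i\phi_i^T\rangle\ge\sigma^4I,\qquad s_i:=\sigma_i^2I+\sum_jS_{ij}q_j,\qquad Z_i:=\langle\phi_ig_i^T\rangle s_i^{-1}-\langle B_i\rangle.$$

Let $\mathcal D_i$ be the relative entropy of the law of $g_i$ given $\mathcal C$ with respect to $\mathcal N(0,s_i)$. Its expectation is finite, by (13). For a $2\times2$ matrix $M$, put $\|M\|_i^2:=\operatorname{tr}(q_i^{-1}Ms_iM^T)$.

**Lemma 4.4** *Let $M_i$ be $\mathcal C$-measurable matrices with $\|M_i\|_F\le C_\sigma\|Z_i\|_F$. Then*

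$$\mathbb E\sum_i\mathcal D_i\le\mathbb E\,\mathcal Q(M)+o(N),$$

*where*

$$\mathcal Q(M):=\tfrac12\sum_i\|Z_i-M_i\|_i^2+\tfrac12\sum_{i,j}S_{ij}\operatorname{tr}(M_iM_j).$$

**Proof.** Consider the mean relative entropy of the law of $J$ given $(Y,\zeta,\mathcal C)$ with respect to the unconditioned Gaussian law. It is at most $I(J;Y,\mathcal C)+\log4$, and hence at most

$$\sum_iH(Y_i\mid\mathcal C)-H(Y\mid J)+o(N).$$

By the Donsker–Varadhan formula, it is at least $\mathbb E\log\gamma(\hat R)-\mathbb E\log p_\Sigma(y)$. Here $p_\Sigma(y)$ is the average of $\gamma(y-J'\phi)$ over an independent Gaussian matrix $J'$. It is a centred Gaussian density, whose covariance has blocks

$$\Sigma_{ii}=\sigma_i^2I+\sum_jS_{ij}\phi_j\phi_j^T,\qquad\Sigma_{ij}=S_{ij}\phi_j\phi_i^T\quad(i\ne j).$$

Combining the two bounds with (12) and (13) yields

$$\sum_iH(g_i\mid\mathcal C)+\tfrac12\,\mathbb E\sum_{i,j}S_{ij}\operatorname{tr}(B_iB_j)+\mathbb E\log p_\Sigma(y)\ge-o(N). \tag{15}$$

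By (14) for $S^2$, and since $\sum_{i,j}S_{ij}^2=O(\eta^2N)$, we have $\mathbb E\|\Sigma-\operatorname{diag}(s_i)\|_F^2=o(N)$ in the first limit. Both matrices are at least $\sigma^2I$. We may therefore replace $\log\det\Sigma$ by $\sum_i\log\det s_i$.

For the exponent, use $-\frac12y^T\Sigma^{-1}y\le-\lambda\cdot y+\frac12\lambda^T\Sigma\lambda$, with

$$\lambda_i:=s_i^{-1}g_i-(Z_i-M_i)^Tq_i^{-1}\phi_i.$$

Factorize all terms involving two sites by (14). The single-site terms become

$$\big\langle-\lambda_i\cdot g_i+\tfrac12\lambda_i^Ts_i\lambda_i\big\rangle=\tfrac12\|Z_i-M_i\|_i^2-\tfrac12\langle g_i^Ts_i^{-1}g_i\rangle.$$

The last term here, the Gaussian normalization and the entropy in (15) combine to give $-\mathbb E\mathcal D_i$.

Put $\Lambda_i:=\langle\phi_i\lambda_i^T\rangle=\langle B_i\rangle+M_i$. The remaining terms are

$$\sum_{i,j}S_{ij}\operatorname{tr}\Big(\tfrac12\langle B_i\rangle\langle B_j\rangle-\langle B_j\rangle\Lambda_i+\tfrac12\Lambda_i\Lambda_j\Big)=\tfrac12\sum_{i,j}S_{ij}\operatorname{tr}(M_iM_j).$$

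This proves the lemma. □

### 4.5 Constructing suitable matrices

We choose the $M_i$ so that $\mathcal Q$ can be bounded by Lemma 4.1. All statements in this subsection are conditional on $\mathcal C$.

Fix a site $i$ and an index $a\in\{1,2\}$, and let $\bar a$ be the other index. Order the coordinates of $\phi_i$ as $(a,\bar a)$ and those of $g_i$ as $(\pi a,\pi\bar a)$. In these orders, take the lower triangular Cholesky factorizations $q_i=FF^T$ and $s_i=GG^T$. Put

$$u:=F^{-1}\phi_i,\qquad x:=G^{-1}g_i,\qquad\tilde Z:=F^{-1}Z_iG=\langle ux^T-\partial u/\partial x\rangle.$$

The variables $u_1,u_2$ are orthonormal, and $u_1$ is a function of $(x_1,\zeta_i)$. For $l=1,2$, define

$$q_{il}^a:=F_{ll}^2,\qquad s_{il}^a:=G_{ll}^2,\qquad r_l:=q_{il}^a/s_{il}^a,\qquad X_l:=\sqrt{r_l}\,\tilde Z_{ll}.$$

Also put $U:=\tilde Z_{12}=\langle u_1x_2\rangle$ and $x_2':=x_2-Uu_1$. We omit the indices $i,a$ when they are clear.

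Let $k_1$ be the relative entropy of $x_1$, and let $k_2$ be the mean relative entropy of $x_2'$ given $(x_1,\zeta_i)$, both with respect to $\mathcal N(0,1)$. The signs $\zeta_i$ are independent of $g_i$, and $\langle x_2^2\rangle=U^2+\langle x_2'^2\rangle$. The chain rule gives

$$\mathcal D_i=\tfrac12U^2+k_1+k_2. \tag{16}$$

The function $\sqrt{r_l}\,u_l$ has derivative in $[0,1]$ with respect to $x_l$, and its second moment is $r_l$. Moreover, $\langle u_2x_2'\rangle=\langle u_2x_2\rangle$. Lemma 4.1 therefore gives

$$X_l^2\le2W(r_l)\,k_l. \tag{17}$$

Let $\tilde M$ be lower triangular, with $\tilde M_{21}:=\tilde Z_{21}$ and $\tilde M_{ll}:=\mu_l/\sqrt{r_l}$, where

$$\mu_l:=\frac{\omega(r_l)}{\kappa'r_l+\omega(r_l)}\,X_l.$$

Let $M_i^a$ be $F\tilde MG^{-1}$, returned to the original coordinates, and put $M_i:=(M_i^1+M_i^2)/2$. The condition numbers of $F$ and $G$ are $O_\sigma(1)$, so Lemma 4.4 applies. By construction,

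$$\|Z_i-M_i^a\|_i^2=U^2+\sum_l\frac{(X_l-\mu_l)^2}{r_l},\qquad\operatorname{tr}(M_i^aM_j^{\pi a})=\sum_l\mu_{il}^a\mu_{jl}^{\pi a}. \tag{18}$$

The second identity holds because both matrices are lower triangular, with diagonal entries $\mu_l$, and the column order of each is the row order of the other.

We first claim that

$$\mathcal Q(M)\le\tfrac14\sum_a\Big[\sum_i\|Z_i-M_i^a\|_i^2+\sum_{i,j}S_{ij}\operatorname{tr}(M_i^aM_j^{\pi a})\Big]. \tag{19}$$

With $V_i:=(M_i^1-M_i^2)/2$, the right side minus the left side equals

$$\tfrac12\sum_i\|V_i\|_i^2\pm\tfrac12\sum_{i,j}S_{ij}\operatorname{tr}(V_iV_j),$$

where the sign is that of $\pi$. This is nonnegative, because $\sum_jS_{ij}q_j\le s_i$ and

$$2|\operatorname{tr}(V_iV_j)|\le\|q_i^{-1/2}V_iq_j^{1/2}\|_F^2+\|q_j^{-1/2}V_jq_i^{1/2}\|_F^2.$$

Next we divide each edge term between its endpoints. Schur complements are superadditive, so $s_{il}^a\ge\sum_jS_{ij}q_{jl}^{\pi a}$. Using $\omega(r)\omega(1/r)=1$ and the AM–GM inequality, we get

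$$\sum_{a,i,j}S_{ij}\mu_{il}^a\mu_{jl}^{\pi a}\le\sum_{a,i}(\mu_{il}^a)^2\sum_j\frac{S_{ij}v_j}{v_i}\,\omega\Big(\frac{v_i\,q_{jl}^{\pi a}}{v_j\,q_{il}^a}\Big).$$

By (6), the weights in the inner sum add up to at most $\kappa$. Jensen's inequality and (8) bound that sum by

$$\kappa\,\omega\big(1/(\kappa r_l)\big)\le\kappa'/\omega(r_l).$$

Substitute this and (18) into (19), and then use (17):

$$\mathcal Q(M)\le\tfrac14\sum_{a,i}\Big[U^2+\sum_l\frac{X_l^2}{r_l+\omega(r_l)/\kappa'}\Big]\le\tfrac12\sum_{a,i}\Big[\tfrac12U^2+\sum_l\frac{r_l+\omega(r_l)}{r_l+\omega(r_l)/\kappa'}\,k_l\Big].$$

Compare this with (16), averaged over $a$. The terms $U^2$ cancel. The coefficient of $k_l$ falls short of 1 by at least $\frac12(1-\kappa')\min(1,1/r_l)$. Since $q_{il}^a\le2$, and $s_{il}^a$ is bounded at non-exceptional sites, Lemma 4.4 yields

$$\mathbb E\sum_{i\text{ not exceptional}}\mathfrak d_i=o(N),\qquad\mathfrak d_i:=\sum_{a,l}s_{il}^ak_{il}^a. \tag{20}$$

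### 4.6 Contraction

Put $\Omega_i:=\langle(\tanh Y_i^1-\tanh Y_i^2)^2\rangle$.

**Lemma 4.5** *For every $\varepsilon'>0$, if $\sigma$ and $\mathfrak d_i$ are small enough in terms of $\varepsilon'$ and $\Gamma$, then a non-exceptional site $i$ satisfies*

$$\Omega_i\le(s_i)_{11}-2(s_i)_{12}+(s_i)_{22}+\varepsilon'.$$

**Proof.** Otherwise there is a sequence of counterexamples with $\sigma\to0$ and $\mathfrak d_i\to0$. Pass to a subsequence along which $s_i\to s$ and $\theta_i\to\vartheta\in[-\infty,\infty]$.

Talagrand's inequality [11] bounds the squared quadratic transport distance to $\mathcal N(0,1)$ by twice the relative entropy. Applied to $k_1$ in the two orders, it shows that the coordinates $g^1,g^2$ of $g_i$ converge in this distance to $\mathcal N(0,s_{11})$ and $\mathcal N(0,s_{22})$. It suffices to show that every joint limit is $\mathcal N(0,s)$, because $\tanh$ is 1-Lipschitz. This is clear if $s_{11}=0$, so assume $s_{11}>0$.

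In the order that starts with $g^1$, the definition of $x_2'$ reads

$$g^2=\frac{(s_i)_{12}}{(s_i)_{11}}\,g^1+\alpha\big(\tanh(\theta_i+g^1)+\sigma^2\zeta\big)+G_{22}\,x_2'$$

for a scalar $\alpha$. This scalar stays bounded, since the other terms have bounded second moments, while the second moment of the bracket stays away from zero. Apply Talagrand's inequality conditionally to $k_2$. Any subsequential limit then satisfies

$$g^2=\rho g^1+\alpha\tanh(\vartheta+g^1)+g',\qquad\rho:=s_{12}/s_{11},$$

where $g'\sim\mathcal N(0,s_{22}-\rho^2s_{11})$ is independent of $g^1$.

Dividing characteristic functions shows that $\rho g^1+\alpha\tanh(\vartheta+g^1)$ has the same law as $\rho g^1$. If $\rho=0$, this gives $\alpha=0$. If $\rho\ne0$, the tail corresponding to $g^1\to+\infty$ is asymptotically shifted by $\pm\alpha$, so again $\alpha=0$. The limit is therefore $\mathcal N(0,s)$. □

**Proof of Lemma 4.3.** At a non-exceptional site,

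$$(s_i)_{11}-2(s_i)_{12}+(s_i)_{22}=\sum_jS_{ij}\Omega_j+O(\sigma^2).$$

By (20) and Markov's inequality, Lemma 4.5 applies to all but $o(N)$ sites in expectation. At the other sites, $\Omega_i\le4$. Multiply by $v_i$, sum, and use (6). Since $\varepsilon'$ is arbitrary,

$$\mathbb E\sum_iv_i\Omega_i\le\kappa\,\mathbb E\sum_iv_i\Omega_i+o(N).$$

Thus $\mathbb E\sum_i\Omega_i=o(N)$. On the other hand, $h\in\mathcal H_K$ and $\mathbb E\|w\|^2=o(N)$ give $\mathbb E\sum_i\Omega_i\ge\varepsilon N/2-o(N)$. This is a contradiction. □

## 5 Discussion and conclusions

### 5.1 Comparison with other work

The conditions of Tatikonda and Jordan [12], Ihler, Fisher and Willsky [13], and Mooij and Kappen [1] hold for all choices of signs. When required for arbitrary evidence, they are therefore limited by the ferromagnetic transition. Theorem 3.1 admits couplings that are larger by a factor of order $\sqrt d$.

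Most results at the spin-glass scale concern the complete graph, where $\kappa=\beta^2$. Bolthausen [14] analyses the TAP iteration from a prescribed starting point, and Hachem [15] treats sparse variance profiles at high temperature, also from a prescribed starting point. Global convexity of the TAP free energy gives exact uniqueness for $\beta<1/2$, as used in [16]. That argument cannot reach $\beta=1$, because global convexity fails earlier [17]. Theorem 3.2 covers all $\beta<1$ in the mean-square sense, and does not require a complete graph.

Several ideas in the proof come from earlier work. Lemma 4.4 is an entropy version of the Kac–Rice count of TAP solutions, introduced by Bray and Moore [18] and used rigorously by Fan, Mei and Montanari [19]. The comparison of vertex and edge terms was suggested by the entropy method of Backhausz and Szegedy [20]. The function $\Psi_t$ is, up to sign and an additive constant, the Bethe free energy of the double cover. Its use follows the period-two arguments for symmetric neural networks [21]. The main new ingredients are Lemma 4.1 and the construction of Section 4.5, which together handle arbitrary graphs and arbitrary evidence.

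### 5.2 Sharpness

**Proposition 5.1** *Part 2 of Theorem 3.1 is false for every $\kappa>1$.*

**Proof.** Take a $d$-regular graph of large girth, with $\theta=0$ and couplings $\pm J_0$, where $J_0^2=\kappa/d$. The uniform messages form a fixed point with $m^*=0$. Start from $\nu^{j\to i}(0)=J_{ij}$. As long as the computation trees contain no repeated edge, the messages entering a vertex are independent, identically distributed and symmetric.

Let $x$ be a sum of such messages, with variance $V$. Then $\mathbb Ex^4\le3V^2+J_0^2V$. The bound $\tanh^2x\ge x^2/(1+x^2)$ and Cauchy–Schwarz give

$$\mathbb E\tanh^2x\ge\frac{V}{1+J_0^2+3V}.$$

Put $\tilde\kappa:=(d-1)\tanh^2J_0$. The variances $V_t$ of the cavity fields satisfy

$$V_{t+1}\ge\frac{\tilde\kappa V_t}{1+J_0^2+3V_t}.$$

By induction, $V_t\ge(\tilde\kappa-1-J_0^2)/3$. For large $d$, it follows that $\mathbb E\|m(t)\|^2\ge N(\kappa-1)/(4\kappa)$ for a number of steps that grows with the girth. Averaging over these steps contradicts part 2 when $\varepsilon$ is small. □

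The mean-square conclusion cannot be replaced by exact uniqueness on general graphs. Take many disjoint cliques of a fixed large degree $d$, with couplings $\pm\sqrt{\kappa/d}$ and no evidence. With probability tending to 1, some clique has only positive couplings. Since $(d-1)\tanh\sqrt{\kappa/d}>1$, that clique has several fixed points.

### 5.3 Open questions

The proof uses compactness and gives no explicit value of $\eta$ or $d_0$. It also leaves open whether Corollary 3.1 holds for every $d\ge3$ up to the exact threshold $(d-1)\tanh^2J_0=1$, and whether exact uniqueness holds on random regular graphs with arbitrary evidence.

Under the weighted condition (6), we have proved that the fixed points nearly agree, but our energy estimate needs (4). It would be interesting to know whether (6) also suffices for the convergence of the iteration.
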